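\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\MV}{\mathtt{MV}}
\newcommand{\UC}{\mathtt{UC}}
\newcommand{\SR}{\mathtt{SR}}
\newcommand{\ER}{\mathtt{ER}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\htau}{\hat\tau}

\title{The Tradeoff between Swap Regret and Multivalid Coverage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

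\begin{abstract}
In online conformal prediction with smooth scores, swap regret for the pinball loss and multivalid coverage error are known to be equivalent, in the sense that each vanishes when the other does. Can one algorithm attain the best rate for both? We show that in general none can, and we determine the whole tradeoff up to logarithmic factors. For scores of bounded density, multivalid error $E$ and group conditional swap regret $R$ can be guaranteed together over $T$ rounds exactly when $E\gtrsim T^{2/3}$, $R\gtrsim\sqrt T$ and $RE^2\gtrsim T^2$. Thus optimal coverage forces regret $T^{2/3}$, and every algorithm with optimal regret has worst-case coverage error $T^{3/4}$. We also find the frontier for densities between $\alpha$ and $\rho$, where the conflict disappears only if $\rho/\alpha$ is polylogarithmic. For arbitrary scores we determine the frontier between swap regret and multivalid \emph{under}-coverage. It has three regimes, and optimal swap regret forces nearly linear under-coverage. External regret is far cheaper: on every sequence, group conditional external regret and multivalid under-coverage can both be $\tO(\sqrt T)$.
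\end{abstract}

\section{Introduction}

A conformal predictor describes its uncertainty about a label by reporting a set of labels. It starts from a non-conformity score $f(x,y)\in[0,1]$, picks a threshold $\htau$, and reports every $y$ with $f(x,y)\le\htau$. The true label is covered when its score $\tau$ is at most $\htau$, so covering at rate $q$ amounts to predicting a $q$-quantile of $\tau$. When examples arrive online and may be adversarial, there are two standard ways to grade the thresholds. One is \emph{multivalid coverage} \citep{gupta,bastani}: the empirical coverage should be near $q$ within each of a collection of groups, and conditionally on the threshold played. The other is \emph{regret} for the pinball loss, the convex loss that quantiles minimize. Its counterpart to multivalidity is group conditional \emph{swap regret}: within no group should the learner wish that it had replaced each of its thresholds by some other one.

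\citet{rkr} proved that for smooth scores these two guarantees imply each other. Much has since been learned about the rate of each. \citet{hsw} showed that, without groups, the optimal swap regret is $\widetilde\Theta(\sqrt T)$. For scores of bounded density, multivalid error $\tO(T^{2/3})$ is attainable \citep{hlss}, and \citet{collinaA,collinaB} proved matching lower bounds for online means and for batch quantiles. The two rates come from different algorithms. For means there is no reason to choose, because swap regret for the squared loss \emph{is} a calibration error \citep{fv98,fv99}. For quantiles, three questions remain.
\begin{enumerate}
\item Does an algorithm with optimal swap regret have optimal coverage? If this is not automatic, can some algorithm be optimal for both?
\item The equivalence bounds the concentration of the scores from both above and below. How does the answer depend on these two bounds?
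\item The ACI algorithm of \citet{aci} covers marginally with no assumption on the scores. How much multivalid coverage is possible with no assumption, and at what regret?
\end{enumerate}
We answer all three with upper and lower bounds that match up to logarithmic factors.

\subsection{Our Results}

Table~\ref{tab} lists the frontiers. Errors and regrets are cumulative, and the number of groups may be polynomial in $T$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Scores & Coverage requirement & Regret & Best regret exponent\\
\midrule
bounded density & multivalid error $T^e$, $\frac23\le e\le1$ & swap & $\max\{\frac12,\,2-2e\}$\\[2pt]
arbitrary & under-coverage $T^d$, $0\le d\le 1$ & swap & $\max\{1-d,\,\min\{\frac23,\,1-\frac d2\}\}$\\[2pt]
arbitrary & under-coverage $T^d$, $0\le d\le 1$ & external & $\max\{\frac12,\,1-d\}$\\
\bottomrule
\end{tabular}
\caption{The least group conditional regret compatible with each coverage requirement. In the first row, $e<2/3$ is impossible.}
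\label{tab}
\end{table}

\subsubsection{Smooth Scores}

\paragraph{The two optimal rates are incompatible} For scores of bounded density, a learner that guarantees multivalid error $E$ and group conditional swap regret $R$ must have
\[
R\,E^2=\tOm(T^2).
\]
Together with $E=\tOm(T^{2/3})$ and $R=\tOm(\sqrt T)$, this is the only constraint (Theorem~\ref{thm:smooth}). The lower bound uses binary groups that depend only on the context. It holds even if the scores are independent and the learner knows their laws. In the other direction, regret $R$ always implies error $O(\sqrt{RT})$ (Lemma~\ref{lem:imply}). The two bounds meet at $R=\sqrt T$, so \emph{every} algorithm with optimal regret has worst-case multivalid error $\widetilde\Theta(T^{3/4})$. Better coverage can only be had by accepting more regret.

\paragraph{The role of smoothness} For densities between $\alpha$ and $\rho$, the least regret compatible with error $E$ is, up to logarithmic factors,
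\[
\min\Big\{\sqrt T,\ \Big(\frac{\rho T}{\alpha^2}\Big)^{1/3}\Big\}+\frac{\rho T^2}{E(E+\alpha T)}.
\]
It follows that one algorithm can be optimal for both criteria precisely when $\rho/\alpha$ is polylogarithmic.

\subsubsection{Arbitrary Scores}

Without smoothness, no threshold need cover at rate exactly $q$. Covering at rate \emph{at least} $q$ is always possible, and is the usual promise of a prediction set. We therefore count only under-coverage, and let regret rule out sets that are needlessly large.

\paragraph{Swap regret} The conflict is now much stronger (Theorem~\ref{thm:arb}). Swap regret $\tO(\sqrt T)$ forces under-coverage $\tOm(T)$. The frontier also has a plateau. Regret $T^{2/3}$ allows under-coverage as small as $T^{1/3}$, but any polynomially smaller regret forces under-coverage above $T^{2/3}$.

\paragraph{External regret} We give an algorithm with a parameter $\eta$ whose multivalid under-coverage is $\tO(1/\eta)$ at all times, and whose external regret in every group is $\tO(\eta T+1/\eta)$ (Theorem~\ref{thm:margin}). These are the bounds that ACI with step size $\eta$ has for marginal coverage and marginal regret. For under-coverage, conditioning on groups and thresholds adds only logarithmic factors to them.

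\subsection{Additional Related Work}

Our starting point is the equivalence of \citet{rkr}, who also show that external regret does not imply coverage. \citet{ajt} and \citet{ldo} study other connections between online learning and coverage. Recent work quantifies the cost of enforcing fast \emph{marginal} coverage \citep{gbm,liu}. The tradeoff here is of a different kind: it comes from conditioning on the threshold, and it holds between two criteria that are asymptotically equivalent.

\citet{fish} introduced the study of swap regret for convex losses. \citet{hsw} obtained the $\tO(\sqrt T)$ rate by predicting on grids of many scales at once, and both of our algorithms use this idea. What we add are two rules for choosing the scale and the grid point so that coverage is controlled as well (Lemmas~\ref{lem:select} and~\ref{lem:margin}). We turn these rules into online algorithms by a standard argument, found in defensive forecasting \citep{vts} and in minimax multiobjective learning \citep{lee}.

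Our lower bounds follow the plan of \citet{collinaA}: use groups to force accurate predictions, and then show that many distinct predictions collect noise. The use of Walsh functions as groups is also theirs. Our instances have a nearly flat expected loss, and on them the noise appears as swap regret. This is the source of the conflict, and it cannot happen for the squared loss, whose curvature does not depend on the distribution.

\section{Definitions}

Fix a target rate $q\in(0,1)$. Hidden constants depend only on $q$, the notation $\tO,\tOm$ also hides powers of $\log T$, and in the lower bounds $T$ is sufficiently large. As usual we work directly with scores. In each round $t=1,\dots,T$:
\begin{enumerate}
\item The adversary, knowing the transcript $\Pi_{t-1}=\{(x_s,\tau_s,\htau_s)\}_{s<t}$, selects a context $x_t\in\cX$ and a law $P_t$ on $[0,1]$.
\item The learner sees $x_t$ and selects a threshold $\htau_t\in[0,1]$, possibly at random.
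\item A score $\tau_t\sim P_t$ is drawn, independently of the learner's choice, and revealed.
\end{enumerate}

\begin{definition}[Smooth and arbitrary scores]
The scores are \emph{$(\alpha,\rho)$-smooth} if every $P_t$ has a density on $[0,1]$ with values in $[\alpha,\rho]$. We allow $\alpha=0$. The scores are \emph{arbitrary} if $P_t$ is unrestricted.
\end{definition}
\citet{rkr} place similar bounds on the empirical distribution of the scores at each threshold. We place them on the adversary, so that all learners face the same class of environments.

\subsection{Coverage}

\begin{definition}[Group]
A \emph{group} assigns a weight $G_t(v)=G(\Pi_{t-1},x_t,v)\in[0,1]$ to playing threshold $v$ in round $t$. Its size is $T_G=\sum_tG_t(\htau_t)$. It is \emph{binary} if its weights are $0$ or $1$, and \emph{contextual} if they depend only on $x_t$.
\end{definition}
This is the notion of group in \citet{rkr}. The learner knows a finite collection $\cG$ of groups.

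\begin{definition}[Multivalid error, under-coverage]
Let $B_G(v)=\sum_{t:\htau_t=v}G_t(v)(\one[\tau_t\le v]-q)$. The \emph{multivalid error} and the \emph{multivalid under-coverage} of $G$ are
\[
\MV_G=\sum_v|B_G(v)|,\qquad \UC_G=\sum_v(-B_G(v))_+,
\]
where the sums run over the thresholds that were played.
\end{definition}
So $\MV_G$ adds up the coverage errors at the different thresholds, each weighted by how often it was used in $G$.

\subsection{Regret}

The pinball loss is $p_q(v,\tau)=(v-\tau)(\one[\tau\le v]-q)$. For all real $u,v$,
\begin{equation}\label{eq:pin}
p_q(v,\tau)-p_q(u,\tau)=\int_u^v(\one[\tau\le z]-q)\,dz .
\end{equation}
In particular the loss is $1$-Lipschitz in the threshold, and as $\tau$ varies the difference in \eqref{eq:pin} stays in an interval of length $|u-v|$.

\begin{definition}[Swap and external regret]
The \emph{swap regret} of $G$ is
\[
\SR_G=\sup_{\phi:[0,1]\to[0,1]}\ \sum_{t=1}^TG_t(\htau_t)\big(p_q(\htau_t,\tau_t)-p_q(\phi(\htau_t),\tau_t)\big).
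\]
We call the sum the \emph{regret to $\phi$ in $G$}. The \emph{external regret} $\ER_G$ is its supremum over constant $\phi$.
\end{definition}
We write $\MV,\UC,\SR,\ER$ for the maxima over $G\in\cG$.

\begin{definition}[Achievable pair]
A pair $(E,R)$ is \emph{achievable for $(\MV,\SR)$} against a class of adversaries if, for every collection of at most $T$ groups, some learner has $\E[\MV]\le E$ and $\E[\SR]\le R$ against the whole class. Other pairs of criteria are treated in the same way.
\end{definition}
Our algorithms depend polylogarithmically on $|\cG|$, so allowing any larger polynomial number of groups gives the same results.

\section{The Tradeoff for Smooth Scores}

We begin with the direction in which regret helps. The following is a version of the implication of \citet{rkr} that needs no lower bound on the density.

\begin{lemma}\label{lem:imply}
Against $(0,\rho)$-smooth scores, every learner has $\E[\MV]\le\sqrt{8\rho T\,\E[\SR]}$.
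\end{lemma}
\begin{proof}
Fix $h>0$ and a group $G$, and let $\sigma(v)\in\{-1,1\}$ be the sign of $B_G(v)$. By \eqref{eq:pin},
\[
p_q(v,\tau)-p_q(v-\sigma(v)h,\tau)\ \ge\ h\,\sigma(v)(\one[\tau\le v]-q)-h\,\one[|\tau-v|\le h].
\]
Clipping $v-\sigma(v)h$ to $[0,1]$ can only lower its loss. Hence $\SR_G\ge h(\MV_G-N_h)$, where $N_h$ counts the rounds with $|\tau_t-\htau_t|\le h$. Since $\E N_h\le2\rho hT$, we get $\E[\MV]\le\E[\SR]/h+2\rho hT$. Now optimize over $h$.
\end{proof}

For constant $\rho$ and regret $\sqrt T$ this gives error $T^{3/4}$. One might hope that a better algorithm would keep the regret and reach $T^{2/3}$. The next example shows informally what goes wrong.

\begin{example}\label{ex}
Cut $[1/2,3/4)$ into about $1/\mu$ cells. Each context names a cell. The distribution function of the score equals $q-\mu$ from $1/4$ up to the named cell, and climbs to $q+\mu$ across it. A threshold outside the named cell misses the target rate by at least $\mu$. So a learner whose error is far below $\mu T$ has to use about $1/\mu$ different thresholds.

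Now consider a group in which each cell is named $1/\mu^2$ times. For one cell, the number of scores below $1/4$ falls short of a $q$ fraction by $1/\mu$ on average, but its standard deviation is also of order $1/\mu$. For a constant fraction of the cells it therefore \emph{exceeds} a $q$ fraction by about $1/\mu$. Lowering the thresholds in those cells by $1/4$ would have saved loss of order $1/\mu^2$ in total. This is more than $\sqrt T$ once $\mu<T^{-1/4}$.
\end{example}

Our main theorem says that this obstruction determines the frontier. Define
\[
E_0=\rho^{1/3}T^{2/3},\qquad R_0=\min\Big\{\sqrt T,\Big(\frac{\rho T}{\alpha^2}\Big)^{1/3}\Big\},\qquad R^*(E)=R_0+\frac{\rho T^2}{E(E+\alpha T)},
\]
with the convention $1/0=\infty$.

\begin{theorem}\label{thm:smooth}
There is $\alpha_0>0$, depending only on $q$, such that the following holds for $(\MV,\SR)$ against $(\alpha,\rho)$-smooth scores, whenever $0\le\alpha\le\alpha_0$ and $4\le\rho\le\sqrt T$.
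\begin{enumerate}
\item For every $E\in[E_0,T]$, the pair $(\tO(E),\tO(R^*(E)))$ is achievable.
\item If $(E,R)$ is achievable, then $E=\tOm(E_0)$ and $R=\tOm(R^*(E))$. This remains true if all groups are binary and contextual, and the scores are independent with laws known to the learner.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof Sketch]
For the first part, a minimax argument lets us pretend that the law of the score is known. We pick a threshold that has both small excess loss and small coverage bias. The grid it comes from depends on the width of the set of thresholds with small excess loss. For the second part, Walsh groups force the learner in Example~\ref{ex} into the named cell on most rounds. Some block of consecutive rounds then has large swap regret. The full proofs are in Section~\ref{sec:alg} and Appendix~\ref{app:smooth}.
\end{proof}

\begin{corollary}
Let $\alpha=0$ and let $\rho\ge4$ be constant. Guaranteeing multivalid error $\tO(T^{2/3})$ forces swap regret $\tOm(T^{2/3})$. Any algorithm that guarantees group conditional swap regret $\tO(\sqrt T)$ has worst-case multivalid error $\widetilde\Theta(T^{3/4})$.
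\end{corollary}
\begin{proof}
Theorem~\ref{thm:smooth} gives $RE^2=\tOm(T^2)$, and Lemma~\ref{lem:imply} gives the upper bound on the error.
\end{proof}

For general $\alpha$, the factor of regret paid for optimal coverage is $R^*(E_0)/R_0$. The second term of $R^*(E_0)$ has order $\min\{\rho^{1/3}T^{2/3},\,\rho^{2/3}T^{1/3}/\alpha\}$, so this factor is $\Omega(\min\{T^{1/6},(\rho/\alpha)^{1/3}\})$. If $\rho/\alpha$ is polylogarithmic, then $R^*(E_0)$ and $R_0$ are both $\widetilde\Theta(T^{1/3})$. So the two optimal rates are compatible, up to logarithmic factors, in this case and in no other.

\section{The Tradeoff for Arbitrary Scores}

If all scores are equal, each threshold covers always or never, and $\MV$ is linear in $T$. So for arbitrary scores we measure under-coverage. Define
\[
R_{\rm swap}(D)=\begin{cases}T/D&\text{if }1\le D\le T^{1/3},\\ T^{2/3}&\text{if }T^{1/3}\le D\le T^{2/3},\\ T/\sqrt D&\text{if }T^{2/3}\le D\le T,\end{cases}
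\qquad\qquad R_{\rm ext}(D)=\max\{T/D,\sqrt T\}.
\]

\begin{theorem}\label{thm:arb}
Let $1\le D\le T$. Against arbitrary scores, the pair $(\tO(D),\tO(R_{\rm swap}(D)))$ is achievable for $(\UC,\SR)$, and every achievable pair $(D,R)$ has $R=\Omega(R_{\rm swap}(D))$. The same holds for $(\UC,\ER)$ with $R_{\rm ext}$ in place of $R_{\rm swap}$. The lower bounds use at most three binary groups.
\end{theorem}
\begin{proof}[Proof Sketch]
For the lower bound on swap regret, replace the climb in Example~\ref{ex} by a large atom. Playing below the atom causes under-coverage and playing far above it causes regret, so the learner is again forced to use many thresholds. The upper bound for $D\ge T^{2/3}$ comes from the algorithm behind Theorem~\ref{thm:smooth}. The remaining upper bounds come from Theorem~\ref{thm:margin} below. The full proofs are in Section~\ref{sec:alg} and Appendix~\ref{app:arb}.
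\end{proof}

\begin{theorem}\label{thm:margin}
Let $\eta\le1$ be a power of two, let $\delta\in(0,1)$, and let $\Phi$ be a finite set of maps $[0,1]\to[0,1]$, which may also depend on the context. There is a learner that plays multiples of $\eta$ and has the following guarantee against arbitrary scores. With probability at least $1-\delta$, for all horizons $T$, all $G\in\cG$ and all $\phi\in\Phi$,
\[
\UC_G=O\Big(\frac1\eta\log\frac{2|\cG|}{\eta\delta}\Big),\qquad
\text{regret to $\phi$ in $G$}\ \le\ O\Big(\eta\,T_G\log\frac2\eta+\frac1\eta\log\frac{2|\cG||\Phi|}{\eta\delta}\Big).
\]
\end{theorem}

The bound on under-coverage does not grow with the horizon. The class $\Phi$ can be, for example, a finite collection of quantile regression models.

Two variants remain open. The conflict in Theorem~\ref{thm:smooth} relies on groups, and we do not know the frontier when the only group is the set of all rounds. Also, the lower bound for the last two regimes of $R_{\rm swap}$ uses groups that depend on the threshold and the transcript. The frontier for contextual groups alone may be lower there.

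\section{Algorithms that Attain the Tradeoffs}\label{sec:alg}

Both algorithms are instances of Algorithm~\ref{alg}. The learner chooses from a finite set $A$ of \emph{labels}, each of which carries a threshold. A \emph{test} assigns to each round a bounded function $Z_t(a,\tau)$ of a label and a score, determined by $\Pi_{t-1}$ and $x_t$. A label $a$ is \emph{safe} for a law $P$ if $\E_{\tau\sim P}\exp(Z_t(a,\tau))\le1$ for every test, transcript and context.

\begin{algorithm}[ht]
\caption{Prediction against a collection of tests}\label{alg}
\KwIn{labels $A$, tests $Z^1,\dots,Z^N$ with prior weights $\pi_i$, a convex class of laws $\cP$}
Set $K_0=1$\;
\For{$t=1,2,\dots$}{
Receive $x_t$ and let $K_t(a,\tau)=\sum_i\pi_i\exp\big(Z^i_t(a,\tau)+\sum_{s<t}Z^i_s(a_s,\tau_s)\big)$\;
Choose a distribution $\nu_t$ on $A$ with $\E_{a\sim\nu_t,\tau\sim P}K_t(a,\tau)\le K_{t-1}$ for all $P\in\cP$\;
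Draw $a_t\sim\nu_t$, play its threshold, receive $\tau_t$, and set $K_t=K_t(a_t,\tau_t)$\;
}
\end{algorithm}

\begin{lemma}\label{lem:test}
Suppose every $P\in\cP$ has a safe label. Then $\nu_t$ exists. If all $P_t$ lie in $\cP$, then with probability at least $1-\delta$ we have $\sum_{t\le T}Z^i_t(a_t,\tau_t)\le\log\frac1{\pi_i\delta}$ for all $i$ and all $T$.
\end{lemma}
\begin{proof}
The vectors $(\E_{\tau\sim P}K_t(a,\tau)-K_{t-1})_{a\in A}$, for $P\in\cP$, form a convex set. Each has a nonpositive coordinate, so the set misses the open positive orthant. The normal of a separating hyperplane, scaled to sum to one, is a valid $\nu_t$. Thus $K_t$ is a nonnegative supermartingale. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$, and then so does each of its terms.
\end{proof}

We check safety with Hoeffding's lemma. If $X$ lies in an interval of length $r$ and $\E X\le-\lambda r^2$ with $\lambda>0$, then for every $g\in[0,1]$,
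\begin{equation}\label{eq:hoeff}
\E\exp(g\lambda X)\le\exp(-g\lambda^2r^2+g^2\lambda^2r^2/8)\le1 .
\end{equation}
Our tests come in families. The prior always gives equal weight to each family and is uniform within it.

For a law $P$ with distribution function $F$, let $\tau^*=\min\{v:F(v)\ge q\}$. By \eqref{eq:pin}, the expected loss of $v$ exceeds that of $\tau^*$ by
\[
\Delta(v)=\int_{\tau^*}^v(F(z)-q)\,dz .
\]
This function is convex, nonnegative and $1$-Lipschitz.

\subsection{Small Bias and Small Swap Regret}

Fix a tolerance $\epsilon\in(0,1]$ for coverage bias and a tolerance $\eta\in(0,1]$ for excess loss. We treat two cases together.
\begin{itemize}
\item \emph{Smooth scores.} Assume $\eta\ge\epsilon^2/\rho$. Let $w$ be the largest power of two that is at most $\epsilon/\rho$, and let $J=\{v\in[0,1]:|F(v)-q|\le\epsilon\}$.
\item \emph{Arbitrary scores.} Set $\alpha=0$. Let $w$ be the largest power of two that is at most $\eta$, and let $J=\{v\in[0,1]:F(v)\ge q-\epsilon\}$.
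\end{itemize}
A \emph{scale} is a power of two $W\in[w,1]$. It is \emph{wide} if $W>8\eta/\epsilon$, and \emph{narrow} otherwise. Let $\Gamma_W\subset[0,1]$ consist of the multiples of $W/4$ if $W$ is wide, and of the multiples of $w$ if $W$ is narrow. Put $\lambda_W=\max\{\eta/W,\alpha/4\}$. The labels are the pairs $(W,v)$ with $v\in\Gamma_W$.

\begin{lemma}\label{lem:select}
In either case, every law in the class has a label $(W,v)$ such that $v\in J$ and
\[
\Delta(v)-\Delta(u)\le2\eta-\lambda_W(u-v)^2\qquad\text{for all }u\in[0,1].
\]
\end{lemma}
\begin{proof}
Let $I=\{v\in[0,1]:\Delta(v)\le\eta\}$. Both $I$ and $J$ are intervals containing $\tau^*$. Every point of $[0,1]$ within $w$ of $\tau^*$ lies in $I$, since its excess loss is at most $\rho w^2/2\le\eta$ in the smooth case and at most $w\le\eta$ in the other. So $|I|\ge w$, and there is a scale $W$ with $W/2<|I|\le W$.

We first find a point $v\in\Gamma_W\cap I\cap J$. If $W$ is narrow, round $\tau^*$ up to a multiple of $w$. Suppose $W$ is wide. The set $I\setminus J$ consists of at most two intervals. On each, $F-q$ has constant sign and magnitude above $\epsilon$, while $\Delta$ stays in $[0,\eta]$. So each has length at most $\eta/\epsilon$. Therefore $|I\cap J|>W/2-2\eta/\epsilon>W/4$, and $I\cap J$ contains a multiple of $W/4$.

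Since $\Delta(v)\le\eta$, it remains to show that $\Delta(u)\ge\lambda(u-v)^2-\eta$ for $\lambda=\eta/W$ and for $\lambda=\alpha/4$. The first claim is trivial if $|u-v|\le W$. Otherwise $u\notin I$, and the endpoint $b$ of $I$ between $\tau^*$ and $u$ has $\Delta(b)=\eta$. Convexity gives
\[
\Delta(u)\ge\eta\,\frac{|u-\tau^*|}{|b-\tau^*|}\ge\eta\,\frac{|u-v|-W}{W}\ge\frac\eta W(u-v)^2-\eta .
\]
For the second claim, a density of at least $\alpha$ gives $\Delta(z)\ge\alpha(z-\tau^*)^2/2$ for all $z\in[0,1]$. Hence $\alpha(u-v)^2/4\le\Delta(u)+\Delta(v)\le\Delta(u)+\eta$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\Lambda=\log\frac{2|\cG|}{\delta\eta w}$. There is a learner such that, with probability at least $1-\delta$, for all $G\in\cG$ and all $T$,
\[
\SR_G\le3\eta T_G+O(\Lambda^2)\Big(\min\Big\{\frac1\eta,\frac1{\alpha w}\Big\}+\frac1{w(\epsilon+\alpha)}\Big),
\]
and $2\epsilon T_G+O(\Lambda/(\epsilon w))$ bounds $\MV_G$ for smooth scores and $\UC_G$ for arbitrary scores.
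\end{theorem}
\begin{proof}
Let $V$ be the set of multiples of $w/4$ in $[0,1]$, which contains every $\Gamma_W$. Let $U$ be the set of multiples of $\eta$ in $[0,1]$. Run Algorithm~\ref{alg} with the following tests, written at a label $(W',v)$.

For each group $G$ there is a family of coverage tests
\[
G_t(v)\,\epsilon\,\big(\sigma(v)(\one[\tau\le v]-q)-2\epsilon\big).
\]
It is indexed by the maps $\sigma:V\to\{-1,1\}$ for smooth scores, and by the maps $\sigma:V\to\{-1,0\}$ for arbitrary scores. For each group $G$ and scale $W$ there is a family of regret tests
\[
G_t(v)\,\one[W'=W]\,\lambda_W\big(p_q(v,\tau)-p_q(\phi(v),\tau)-2\eta\big),
\]
indexed by the maps $\phi:\Gamma_W\to U$.

The label of Lemma~\ref{lem:select} is safe. For coverage tests, use $v\in J$ and \eqref{eq:hoeff} with $r=1$ and $\lambda=\epsilon$. For regret tests, use \eqref{eq:hoeff} with $r=|v-\phi(v)|$ and $\lambda=\lambda_W$. By Lemma~\ref{lem:test}, with probability at least $1-\delta$ every test in a family of size $N$ has sum at most $\log N+O(\Lambda)$.

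Choosing $\sigma$ according to the signs of the $B_G(v)$ gives the coverage bound. For regret, round the values of an arbitrary $\phi$ to $U$, at a cost of at most $\eta T_G$, and restrict it to each $\Gamma_W$. This gives
\[
\SR_G\le3\eta T_G+O(\Lambda)\sum_W\frac{|\Gamma_W|}{\lambda_W}.
\]
A wide scale has $|\Gamma_W|\le5/W\le5/w$, so its term is at most $\min\{5/\eta,\,20/(\alpha w)\}$. A narrow scale has $|\Gamma_W|\le2/w$ and $\lambda_W\ge\max\{\epsilon/8,\alpha/4\}$, so its term is $O(1/(w(\epsilon+\alpha)))$. There are $O(\Lambda)$ scales.
\end{proof}

All of our criteria are at most $T$. So taking $\delta=1/T$ turns high probability bounds into bounds in expectation.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}, part 1]
Apply Theorem~\ref{thm:general} with $\eta=R_0/T$ and $\epsilon=\min\{E/T,\sqrt{\rho\eta}\}$. Both entries of this minimum are at least $(\rho/T)^{1/3}$, because $E\ge E_0$ and $R_0\ge T^{1/3}$. So the multivalid error is $\tO(\epsilon T+\rho/\epsilon^2)=\tO(\epsilon T)\le\tO(E)$. The regret is
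\[
\tO\Big(R_0+\min\Big\{\frac1\eta,\frac\rho{\alpha\epsilon}\Big\}+Q\Big),\qquad\text{where }Q=\frac{\rho}{\epsilon(\epsilon+\alpha)}.
\]
If $\epsilon=E/T$, then $Q$ is the second term of $R^*(E)$. If $\epsilon=\sqrt{\rho\eta}$, then
\[
Q\le\min\Big\{\frac T{R_0},\sqrt{\frac{\rho T}{\alpha^2R_0}}\Big\}\le R_0.
\]
It remains to bound the middle term. If $R_0=\sqrt T$, then $1/\eta=R_0$. Otherwise $\alpha^2\ge\rho/\sqrt T\ge\rho\eta\ge\epsilon^2$, and so $\rho/(\alpha\epsilon)\le2Q$.
\end{proof}

\subsection{Under-Coverage that Does Not Grow with the Horizon}

To stop deficits from accumulating, we aim slightly above $q$. A threshold that covers with margin $\mu$ builds up a deficit of order $1/\mu$ at most. A fine grid has many thresholds and so needs a large margin, which could be expensive in loss. The next lemma shows that there is always a grid whose margin is affordable.

Write $\eta=2^{-\ell}$ and $\mu_j=(1-q)\eta2^j$. The labels are now the pairs $(j,v)$, where $0\le j\le\ell$ and $v\in[0,1]$ is a multiple of $2^{-j}$. Let $\gamma=(2\ell+3)\eta$.

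\begin{lemma}\label{lem:margin}
Every law on $[0,1]$ has a label $(j,v)$ with $F(v)\ge q+\mu_j$ and $\Delta(v)\le\gamma$.
\end{lemma}
\begin{proof}
Let $y_j=\min\{z:F(z)\ge q+\mu_j\}$, so that $\tau^*\le y_0\le\dots\le y_\ell\le1$. Let $v_j$ be $y_j$ rounded up to a multiple of $2^{-j}$. Take the first $j<\ell$ with $v_j<y_{j+1}$, or $j=\ell$ if there is none. Then $F(v_j)\ge q+\mu_j$.

We bound the integral $\Delta(v_j)$ piece by piece. On $[\tau^*,y_0)$ the integrand is below $\mu_0\le\eta$. For $i<j$ we have $y_{i+1}\le v_i$, so $[y_i,y_{i+1})$ has length at most $2^{-i}$, and the integrand there is below $\mu_{i+1}=2\mu_i$. The last piece $[y_j,v_j]$ has length at most $2^{-j}$ and integrand at most $2\mu_j$. When $j=\ell$ this holds because $\mu_\ell=1-q$. Since $2\mu_i2^{-i}\le2\eta$, the total is at most $\eta+2(\ell+1)\eta=\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
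Run Algorithm~\ref{alg} with the following tests, written at a label $(j',v)$. For each $G$ and $j$ there is a family
\[
G_t(v)\,\one[j'=j,\ v\in S]\,\mu_j\,(q-\one[\tau\le v]),
\]
indexed by the sets $S$ of multiples of $2^{-j}$ in $[0,1]$. For each $G$ there is a family
\[
G_t(v)\,\gamma\,\big(p_q(v,\tau)-p_q(\phi(v),\tau)-2\gamma\big),
\]
indexed by $\phi\in\Phi$. The label of Lemma~\ref{lem:margin} is safe, by \eqref{eq:hoeff} with $r=1$.

Let $\Lambda'=\log(|\cG|(\ell+2)/\delta)$, and work on the event of Lemma~\ref{lem:test}. The regret to $\phi$ in $G$ is at most $2\gamma T_G+(\log|\Phi|+\Lambda')/\gamma$. Under-coverage can only grow if we split each threshold into its labels. For each $j$, take $S$ to be the set of $v$ for which the label $(j,v)$ under-covers in $G$. This gives
\[
\UC_G\le\sum_{j=0}^\ell\frac{(2^j+1)\log2+\Lambda'}{\mu_j}=O\Big(\frac{\ell+\Lambda'}{\eta}\Big).\qedhere
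\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:arb}, upper bounds]
For external regret, use Theorem~\ref{thm:margin} with $\eta$ of order $1/\min\{D,\sqrt T\}$, and let $\Phi$ be the constant maps to multiples of $\eta$. Rounding a comparator to this grid costs at most $\eta T$, so the regret is $\tO(\eta T+1/\eta)=\tO(R_{\rm ext}(D))$.

For swap regret with $D\le T^{2/3}$, take $\eta$ of order $1/\min\{D,T^{1/3}\}$, and let $\Phi$ be all maps from this grid to itself. Then $\log|\Phi|=\tO(1/\eta)$, and the regret is $\tO(\eta T+1/\eta^2)=\tO(R_{\rm swap}(D))$. In both cases the under-coverage is $\tO(1/\eta)\le\tO(D)$.

For $D\ge T^{2/3}$, use Theorem~\ref{thm:general} with $\epsilon=D/T$ and $\eta=1/\sqrt D$. The regret is $\tO(T/\sqrt D)$, and the under-coverage is $\tO(D+T/\sqrt D)=\tO(D)$.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Angelopoulos et~al.(2025)]{ajt} A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. arXiv:2501.08330, 2025.
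\bibitem[Bastani et~al.(2022)]{bastani} O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Practical adversarial multivalid conformal prediction. In \emph{NeurIPS}, 2022.
\bibitem[Collina et~al.(2026a)]{collinaA} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. Optimal lower bounds for online multicalibration. arXiv:2601.05245, 2026.
\bibitem[Collina et~al.(2026b)]{collinaB} N.~Collina, J.~Lu, G.~Noarov, and A.~Roth. The sample complexity of multicalibration. arXiv:2604.21923, 2026.
\bibitem[Fishelson et~al.(2025)]{fish} M.~Fishelson, R.~Kleinberg, P.~Okoroafor, R.~Paes Leme, J.~Schneider, and Y.~Teng. Full swap regret and discretized calibration. In \emph{ALT}, 2025.
\bibitem[Foster and Vohra(1998)]{fv98} D.~P. Foster and R.~V. Vohra. Asymptotic calibration. \emph{Biometrika}, 85(2):379--390, 1998.
\bibitem[Foster and Vohra(1999)]{fv99} D.~P. Foster and R.~V. Vohra. Regret in the on-line decision problem. \emph{Games and Economic Behavior}, 29:7--35, 1999.
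\bibitem[Gibbs and Cand\`es(2021)]{aci} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. In \emph{NeurIPS}, 2021.
\bibitem[Gui et~al.(2026)]{gbm} Y.~Gui, R.~F. Barber, and C.~Ma. The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542, 2026.
\bibitem[Gupta et~al.(2022)]{gupta} V.~Gupta, C.~Jung, G.~Noarov, M.~M. Pai, and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. In \emph{ITCS}, 2022.
\bibitem[Hu et~al.(2025)]{hlss} L.~Hu, H.~Luo, S.~Senapati, and V.~Sharan. Efficient swap multicalibration of elicitable properties. arXiv preprint, 2025.
\bibitem[Hu et~al.(2026)]{hsw} L.~Hu, J.~Schneider, and Y.~Wu. Near-optimal swap regret minimization for convex losses. arXiv:2602.08862, 2026.
\bibitem[Lee et~al.(2022)]{lee} D.~Lee, G.~Noarov, M.~M. Pai, and A.~Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. In \emph{NeurIPS}, 2022.
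\bibitem[Liu(2026)]{liu} M.~Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.
\bibitem[Liu et~al.(2026)]{ldo} T.~Liu, E.~Dobriban, and F.~Orabona. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.
\bibitem[Ramalingam et~al.(2025)]{rkr} R.~Ramalingam, S.~Kiyani, and A.~Roth. The relationship between no-regret learning and online conformal prediction. arXiv:2502.10947, 2025.
\bibitem[Vovk et~al.(2005)]{vts} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. In \emph{AISTATS}, 2005.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Accurate Thresholds Collect Noise}

We use the constants
\[
\kappa=\tfrac12\big(q(1-q)/2\big)^{3/2},\qquad\beta_0=\kappa/8,\qquad\zeta=\kappa^2/16 .
\]
Note that $\beta_0\le q(1-q)/16$. Let $S$ be a sum of $n\ge1$ independent centered Bernoulli variables whose common parameter is within $\beta_0$ of $q$. Then $\E S^2\ge nq(1-q)/2$ and $\E S^4\le n^2$. H\"older's inequality gives $\E|S|\ge(\E S^2)^{3/2}/(\E S^4)^{1/2}$, and hence
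\begin{equation}\label{eq:anti}
\E(S)_+=\E(-S)_+\ge\kappa\sqrt n .
\end{equation}

Our main instances share the following layout. Fix an integer $1\le m\le T/2$. Put $z_i=\frac12+\frac i{4m}$, and define \emph{cells} $C_i=[z_i,z_{i+1})$ for $0\le i<m$. The context is $x_t=t$, and the \emph{site} of round $t$ is $s_t=t\bmod m$. The scores are independent, and the law of $\tau_t$ depends only on $s_t$. Round $t$ is \emph{well placed} if $\htau_t\in C_{s_t}$, and \emph{misplaced} otherwise.

For an integer $n\ge1$ we use two kinds of binary groups. The \emph{$n$-blocks} are the first $\lfloor T/(mn)\rfloor$ disjoint runs of $mn$ consecutive rounds. They are contextual. The group $G^*_n$ consists of the first $n$ well placed rounds of each site, or all of them if there are fewer. It depends on the threshold and the transcript.

\begin{lemma}\label{lem:noise}
Let $0<\beta\le\beta_0$ and $1\le n\le\min\{\beta_0^2/\beta^2,\,T/(2m)\}$. Let $X_t\in\{-q,1-q\}$ be a function of $(t,\htau_t,\tau_t)$, and let $b_t$ be its conditional mean given the past and $\htau_t$. Let $Y_t$ be a centered Bernoulli$(q-\beta)$ variable that is a function of $(t,\tau_t)$. Suppose that $X_t\ge Y_t-\beta$ on well placed rounds, and that
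\begin{equation}\label{eq:few}
\E\sum_{t\text{ misplaced}}\max\{\beta,|b_t|\}\le\zeta\beta T .
\end{equation}
Write $S_i=\sum_{t:\htau_t\in C_i}G_t(\htau_t)X_t$. Then $\E\sum_i(S_i)_+\ge\kappa m\sqrt n/2$, both for some $n$-block $G$ and for $G=G^*_n$.
\end{lemma}
\begin{proof}
The $n$-blocks cover at least $T/2$ rounds. So on one of them the expectation in \eqref{eq:few} is at most $2\zeta\beta mn$. In particular, that block has at most $2\zeta mn$ misplaced rounds in expectation. Restrict all sums to this block, and let $M$ be its set of misplaced rounds. Then
\[
S_i\ \ge\ \sum_{t:s_t=i}Y_t\ +\ \underbrace{\sum_{t\in M:\,\htau_t\in C_i}(X_t-b_t)-\sum_{t\in M:\,s_t=i}Y_t}_{H_i}\ -\ \beta n-\sum_{t\in M:\,\htau_t\in C_i}|b_t| .
\]
The first sum has $n$ independent terms, so \eqref{eq:anti} applies to it. Each $H_i$ is a sum of martingale differences, because membership in $M$ and in $C_i$ is decided before $\tau_t$ is drawn. A misplaced round contributes to at most two of the $H_i$, with conditional variance at most $1/4$ to each. Thus $\sum_i\E H_i^2\le\zeta mn$, and Cauchy--Schwarz gives $\sum_i\E|H_i|\le m\sqrt{\zeta n}$. Summed over $i$, the last two terms cost at most $(1+2\zeta)\beta mn\le2\beta_0m\sqrt n$ in expectation. Altogether
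\[
\E\sum_i(S_i)_+\ge(\kappa-\sqrt\zeta-2\beta_0)\,m\sqrt n=\kappa m\sqrt n/2 .
\]

Now let $G=G_n^*$. Call a site \emph{short} if it has fewer than $n$ well placed rounds. Each site has at least $\max\{2n,T/(2m)\}$ rounds, so a short site has at least $T/(4m)$ misplaced ones. By \eqref{eq:few}, the expected number of short sites is at most $4\zeta m$.

For each site, list the variables $Y_t$ of its rounds in $G$, and pad the list to length $n$ with fresh independent copies. Membership in $G$ is decided before $\tau_t$ is drawn, so the padded list is i.i.d.\ and \eqref{eq:anti} applies to its sum. The padding has second moment at most $\frac n4\Pr[\text{the site is short}]$. By Cauchy--Schwarz, the expected absolute values of the paddings add up to at most $m\sqrt{\zeta n}$. Finally, $S_i$ is at least the unpadded sum minus $\beta n$. Hence $\E\sum_i(S_i)_+\ge(\kappa-\sqrt\zeta-\beta_0)m\sqrt n$, which is enough.
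\end{proof}

\begin{corollary}\label{cor:noise}
Let $\beta$ and $n$ be as in Lemma~\ref{lem:noise}. Suppose that $\Pr[\tau_t\le1/4]=q-\beta$ for every $t$, and that at most $\zeta T$ rounds are misplaced in expectation. Then $\E[\SR_G]\ge\kappa m\sqrt n/8$, both for some $n$-block $G$ and for $G=G_n^*$.
\end{corollary}
\begin{proof}
Apply the lemma with $X_t=\one[\tau_t\le1/4]-q$ and $Y_t=X_t+\beta$, so that $b_t=-\beta$. For $v\ge1/2$, equation \eqref{eq:pin} gives $p_q(v,\tau_t)-p_q(v-1/4,\tau_t)\ge X_t/4$. Let $\phi$ subtract $1/4$ on the cells with $S_i>0$, and fix all other thresholds. The regret to $\phi$ in $G$ is at least $\frac14\sum_i(S_i)_+$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:smooth}, Part 2}\label{app:smooth}

Set $\alpha_0=\beta_0/2$ and $L=\log_2T$. Suppose $(E,R)$ is achievable. By Lemma~\ref{lem:imply}, the same learners achieve $(E',R)$, where $E'=\min\{E,\sqrt{8\rho TR}\}$. Let
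\[
\bar\mu=\max\Big\{\frac{3LE'}{\zeta T},\ \Big(\frac\rho T\Big)^{1/3}\Big\}.
\]
Suppose first that $\bar\mu>\beta_0/4$. Since $(\rho/T)^{1/3}\le T^{-1/6}$, this means $E'=\tOm(T)$. Then $E=\tOm(T)$ and $R=\tOm(T/\rho)\ge\tOm(\sqrt T)$, while $R^*(E)=\tO(\sqrt T+\rho)=\tO(\sqrt T)$. Both claims follow. So assume $\bar\mu\le\beta_0/4$.

\paragraph{The scores} Choose $m=2^k$ so that $\mu=\rho/(8m)$ lies in $[\bar\mu,2\bar\mu)$. Since $4\le\rho\le T\mu^3$ and $\mu\le\beta_0/2$, we have $8\le m\le T\mu^2/8$. At site $i$, let the distribution function $F_i$ be piecewise linear through the points
\[
(0,0),\quad(\tfrac14,\,q-\mu-\alpha),\quad(z_i,\,q-\mu),\quad(z_{i+1},\,q+\mu),\quad(1,1).
\]
Its four slopes lie in $[2q,4]$, $[2\alpha,4\alpha]$, $\{\rho\}$ and $[1-q,4]$ respectively. So the scores are $(\alpha,\rho)$-smooth.

\paragraph{The groups} Write each site with $k$ binary digits, most significant first. For $A\subseteq\{1,\dots,k\}$, let $\chi_A(s)\in\{-1,1\}$ be $-1$ raised to the sum of the digits of $s$ in the positions $A$. Let $G_A$ be the group with weights $(1+\chi_A(s_t))/2$, so that $G_\emptyset$ contains every round. The collection $\cG$ consists of all $G_A$, the $n_1$-blocks and the $n_2$-blocks, where
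\[
n_1=\lfloor\beta_0^2/\mu^2\rfloor,\qquad n_2=\lfloor\beta_0^2/(\mu+\alpha)^2\rfloor .
\]
We have $1\le n_2\le n_1\le T/(2m)$. All groups are binary and contextual, and there are at most $m+2T/m\le T$ of them.

\paragraph{Most rounds are well placed} Let $e_t=\one[\tau_t\le\htau_t]-q$, with conditional mean $b_t=F_{s_t}(\htau_t)-q$. Let $\sigma(v,s)$ be $-1$, $0$ or $1$ according to whether $v$ lies below, in or above $C_s$. On a misplaced round, $b_t$ has sign $\sigma(\htau_t,s_t)$ and magnitude at least $\mu$.

Expand $\sigma(v,\cdot)=\sum_A\hat\sigma(v,A)\chi_A$, where $\hat\sigma(v,A)=\frac1m\sum_s\sigma(v,s)\chi_A(s)$. Suppose $\max A=h$, and split the sites into $2^{h-1}$ intervals according to their first $h-1$ digits. The function $\chi_A$ sums to zero on each interval, and $\sigma(v,\cdot)$ is constant on all but at most one. Hence $|\hat\sigma(v,A)|\le2^{-(h-1)}$. There are $2^{h-1}$ such sets $A$, and $|\hat\sigma(v,\emptyset)|\le1$. Therefore $\sum_A\max_v|\hat\sigma(v,A)|\le k+1\le L$, and
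\[
\sum_t\sigma(\htau_t,s_t)\,e_t=\sum_A\sum_v\hat\sigma(v,A)\big(2B_{G_A}(v)-B_{G_\emptyset}(v)\big)\le3L\cdot\MV .
\]
Taking expectations,
\begin{equation}\label{eq:drift}
\E\sum_{t\text{ misplaced}}|b_t|\le3LE'\le\zeta\mu T .
\end{equation}
In particular, at most $\zeta T$ rounds are misplaced in expectation.

\paragraph{The coverage bound} Apply Lemma~\ref{lem:noise} with $\beta=\mu$, $n=n_1$, $X_t=e_t$ and $Y_t=\one[\tau_t\le z_{s_t}]-(q-\mu)$. On a well placed round $\htau_t\ge z_{s_t}$, so $X_t\ge Y_t-\mu$. Condition \eqref{eq:few} is \eqref{eq:drift}. Here $S_i=\sum_{v\in C_i}B_G(v)$, so $\MV_G\ge\sum_i(S_i)_+$ and
\[
E'\ge\kappa m\sqrt{n_1}/2=\Omega(\rho/\bar\mu^2).
\]
Depending on which entry defines $\bar\mu$, this says $E'^3=\Omega(\rho T^2/L^2)$ or $E'=\Omega(E_0)$. In both cases $E\ge E'=\Omega(E_0/L^{2/3})$, which is the first claim. It also follows that $\mu=O(LE'/T)$.

\paragraph{The regret bound} Apply Corollary~\ref{cor:noise} with $\beta=\mu+\alpha\le\beta_0$ and $n=n_2$. This gives
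\[
R\ge\frac{\kappa m\sqrt{n_2}}8=\Omega\Big(\frac{\rho}{\mu(\mu+\alpha)}\Big)=\Omega\Big(\frac{\rho T^2}{L^2E'(E'+\alpha T)}\Big).
\]
Using $E'\le E$ gives the second term of $R^*(E)$. Using $E'\le\sqrt{8\rho TR}$ gives
\[
R=\tOm\Big(\min\Big\{\frac TR,\ \frac1\alpha\sqrt{\frac{\rho T}R}\Big\}\Big),
\]
which rearranges to $R=\tOm(R_0)$. \qed

\medskip
The large number of groups serves only to keep them contextual. The two groups $\one[v<z_{s_t}]$ and $\one[v\ge z_{s_t+1}]$ already bound the left side of \eqref{eq:drift} by $2E'$. With $G^*_{n_1}$ and $G^*_{n_2}$ in place of the blocks, the same proof works with four binary groups.

\subsection{Proof of Theorem~\ref{thm:arb}, Lower Bounds}\label{app:arb}

Suppose $(D,R)$ is achievable. Steps 1 and 2 concern external regret, and use only the group of all rounds. Since $\SR\ge\ER$, they apply to swap regret too.

\paragraph{Step 1: $R\ge\kappa\sqrt T$} This step is standard. Let each score be $0$ with probability $q$ and $1$ otherwise, and put $Y_t=\one[\tau_t=0]-q$. By \eqref{eq:pin}, threshold $v$ loses $vY_t$ more than threshold $0$. Comparing with the constants $0$ and $1$ gives $\ER\ge\sum_t\htau_tY_t+(-\sum_tY_t)_+$. The first sum has mean zero, and \eqref{eq:anti} applies to the second term.

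\paragraph{Step 2: $R=\Omega(T/D)$} Let $\beta=R/(\zeta T)$. If $\beta>\beta_0$ the claim holds, because $D\ge1$. Otherwise let $n=\lfloor\min\{\beta_0^2/\beta^2,T/2\}\rfloor$, and let each score be $0$ with probability $q+\beta$ and $1$ otherwise. Threshold $v$ now loses $\beta v$ more than threshold $0$ in expectation. So the learner plays threshold $1$ at most $R/\beta=\zeta T$ times in expectation. By Markov's inequality, with probability at least $1-2\zeta$ it plays below $1$ on at least $n$ rounds.

Consider a second adversary that behaves in the same way until $n$ such rounds are complete, and from then on always uses score $1$. The probability of reaching $n$ such rounds is unchanged. After that point, thresholds below $1$ never cover. Hence $\UC$ is at least the positive part of $\sum(q-\one[\tau_t=0])$, summed over the first $n$ rounds with $\htau_t<1$, or over all of them if there are fewer. Center the terms and pad the list to length $n$, as in Lemma~\ref{lem:noise}. By \eqref{eq:anti},
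\[
D\ge\kappa\sqrt n-\sqrt{\zeta n/2}-\beta n\ge\kappa\sqrt n/2=\Omega\big(\min\{T/R,\sqrt T\}\big).
\]
By Step 1 the right side is $\Omega(T/R)$. Steps 1 and 2 together give $R=\Omega(R_{\rm ext}(D))$.

\paragraph{Step 3: for swap regret, $R=\Omega(\min\{T^{2/3},T/\sqrt D\})$} Set
\[
\beta=\frac{2D}{\zeta T},\qquad m=\Big\lfloor\frac{\zeta(1-q)T}{8R}\Big\rfloor .
\]
If $\beta>\beta_0$, then $D=\Omega(T)$ and Step 1 gives the claim. If $m=0$, then $R=\Omega(T)$. So assume $\beta\le\beta_0$ and $m\ge1$. Step 1 gives $m\le T/2$. Let $n=\lfloor\min\{\beta_0^2/\beta^2,T/(2m)\}\rfloor\ge1$.

At site $i$, let the score be $0$ with probability $q-\beta$ and $z_i$ otherwise. Use the three groups $\one[v<z_{s_t}]$, $\one[v\ge z_{s_t+1}]$ and $G_n^*$. The first two partition the misplaced rounds.

A round in the first group is covered with conditional probability $q-\beta$. So the expected under-coverage of that group is at least $\beta$ times its expected size, and its expected size is at most $D/\beta=\zeta T/2$. On a round in the second group, lowering the threshold by $1/(4m)$ keeps the score covered and saves exactly $(1-q)/(4m)$. So the expected size of that group is at most $4mR/(1-q)\le\zeta T/2$.

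Corollary~\ref{cor:noise} now applies to $G_n^*$, and gives
\[
R\ge\frac{\kappa m\sqrt n}8=\Omega\Big(\min\Big\{\frac m\beta,\sqrt{mT}\Big\}\Big)=\Omega\Big(\min\Big\{\frac{T^2}{RD},\frac T{\sqrt R}\Big\}\Big).
\]
Rearranging proves the claim. Since $R_{\rm swap}(D)=\max\{T/D,\min\{T^{2/3},T/\sqrt D\}\}$, Steps 2 and 3 complete the proof. \qed

\end{document}
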